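# THE BANACH SPACES IN WHICH LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES ON BOUNDED CONVEX BODIES ARE APPROXIMATELY SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for pseudomonotone variational inequalities in Banach spaces usually require uniform convexity, and the classical existence theorems require weak compactness. We determine what is needed to solve such problems to arbitrary accuracy. Let $C$ be a bounded closed convex set with nonempty interior in a real Banach space $E$. We prove that every Lipschitz pseudomonotone variational inequality on $C$ has points of arbitrarily small gap if and only if every bounded skew linear operator from $E$ to $E^*$ is weakly compact. The same criterion holds for Lipschitz monotone and quasimonotone mappings. It is satisfied by reflexive spaces, $C^*$-algebras and spaces of type 2, and it fails in $\ell^1$ and $L^1[0,1]$. When it holds, an exhaustive scheme using only values of the mapping and approximate linear minimization drives the gap to zero. Local Lipschitz continuity is not sufficient.

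**Keywords:** Variational inequality, pseudomonotone mapping, gap function, nonreflexive Banach space, skew operator, weakly compact operator.

## 1. Introduction

Throughout, $E$ is a real Banach space, and $\langle x,f\rangle$ is the pairing of $f\in E^*$ with $x\in E$ or $x\in E^{**}$. Given a nonempty closed convex set $C\subset E$ and a mapping $F:C\to E^*$, we write $VI(C,F)$ for the set of points $x\in C$ satisfying

$$\langle y-x,Fx\rangle\ge 0\quad\forall y\in C. \tag{1.1}$$

The mapping $F$ is *monotone* if $\langle y-x,Fy-Fx\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if

$$\langle y-x,Fx\rangle\ge0\ \Rightarrow\ \langle y-x,Fy\rangle\ge0,$$

and *quasimonotone* if

$$\langle y-x,Fx\rangle>0\ \Rightarrow\ \langle y-x,Fy\rangle\ge0.$$

Each property implies the next. A bounded linear operator $A:E\to E^*$ is *skew* if $\langle x,Ax\rangle=0$ for all $x$. For a nonempty bounded convex set $K\subset C$, the *gap* is

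$$g_K(x)=\sup_{y\in K}\langle x-y,Fx\rangle,\qquad x\in K.$$

For bounded $C$, the solutions of (1.1) are the zeros of $g_C\geq 0$. We call (1.1) *approximately solvable* if $\inf_C g_C=0$.

Nakajo [2] introduced a hybrid gradient projection method for monotone Lipschitz mappings in 2-uniformly convex and uniformly smooth spaces. Thanh, An and Gam [1] treated pseudomonotone Lipschitz mappings in the same spaces, together with a fixed point constraint. Their proof makes no use of weak continuity of $F$. This suggests keeping their two assumptions on $F$ and asking how much must be assumed about $E$ for the problem to be solvable to any prescribed accuracy.

The existence theorems of Browder [3], Hartman and Stampacchia [4], Yao [5], and Aussel and Hadjisavvas [6] rest on weak compactness. For exact solutions this is unavoidable. By James's theorem [7], if a bounded closed convex set is not weakly compact, then (1.1) has no solution for some constant $F$. Constant mappings, however, are no obstacle to approximate solvability.

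An actual obstacle is Gossez's skew operator on $\ell^1$ [8]. Bauschke and Borwein [9] showed that, for a bounded *linear* monotone operator, pathologies of this kind are decided by the adjoint of its skew part. General monotone operators behave worse. Pathological ones exist on $c_0$, where the bounded linear ones are well behaved [10], and the sum theorem fails in every nonreflexive Banach lattice [11].

We prove that, for Lipschitz mappings, the linear obstacle is the only one, even under quasimonotonicity. To our knowledge, no necessary and sufficient condition was previously known, even for nonlinear monotone Lipschitz mappings.

The proof borrows several ideas:

- the Newton direction as a descent direction for a gap function [12];
- smoothing by infinite convolution [13], and Lindenstrauss's linearization of Lipschitz mappings [14];
- positivity of the derivative of a generalized monotone mapping on the kernel of its value [15];
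- iterated weak limits of Lipschitz functions of many variables, as in [16].

The main new step compares the two orders in which a weak\* limit and an element of $E^{**}$ can be applied to $F$ at a long average. We exchange them one short block of the average at a time, because on such a block $F$ is almost monotone.

## 2. Preliminaries

For a bounded convex set $K\subset E$, let $\widetilde K$ be its weak\* closure in $E^{**}$. This set is convex and weak\* compact, and it consists of the weak\* limits of the ultrafilters on $K$. Given an ultrafilter $\mathcal U$ on $K$ and a bounded real function $\varphi$ on $K^k$, we write

$$\operatorname{Lim}\varphi=\lim_{x_1,\mathcal U}\cdots\lim_{x_k,\mathcal U}\varphi(x_1,\dots,x_k),$$

where the limit in $x_k$ is taken first.

The adjoint $A^*:E^{**}\to E^*$ of an operator $A:E\to E^*$ is given by $\langle x,A^*p\rangle=\langle p,Ax\rangle$. We say that a bounded convex set $C$ has **property (S)** if

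$$\langle p,A^*p\rangle=0\quad\text{for every }p\in\widetilde C\text{ and every skew }A:E\to E^*.$$

**Remark 2.1.** If $A$ is skew, then $A^*x=-Ax$ for $x\in E$, and so

$$\langle p,A^*x\rangle=-\langle x,A^*p\rangle\qquad(x\in E,\ p\in E^{**}). \tag{2.1}$$

Hence $\langle p,A^*p\rangle$ does not change when an element of $E$ is added to $p$. In particular, (S) is invariant under translations.

**Lemma 2.1** (see [4]). If $K$ is the convex hull of a nonempty finite set and $F:K\to E^*$ is continuous, then $VI(K,F)\ne\emptyset$.

**Lemma 2.2** (see [17]). Let $\Delta\subset E$ be nonempty and closed, let $\sigma:\Delta\to\mathbb R$ be continuous and bounded below, and let $\eta>0$. Then some $v\in\Delta$ satisfies $\sigma(x)\ge\sigma(v)-\eta\|x-v\|$ for all $x\in\Delta$.

**Lemma 2.3** (see [18]). Let $C$ be closed and convex, $x\in C$, $f\in E^*$ and $\varepsilon>0$. Suppose that $\langle x-y,f\rangle\le\varepsilon^2$ for all $y\in C$. Then there are $x'\in C$ and $f'\in E^*$ with $\|x'-x\|\le\varepsilon$, $\|f'-f\|\le\varepsilon$, and $\langle y-x',f'\rangle\ge0$ for all $y\in C$.

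**Lemma 2.4.** A bounded convex set with nonempty interior has (S) if and only if every skew operator $A:E\to E^*$ is weakly compact.

*Proof.* By Goldstine's theorem, Remark 2.1 and homogeneity, (S) for such a set means that $\langle p,A^*p\rangle=0$ on all of $E^{**}$ for every skew $A$. By polarization, this is equivalent to

$$\langle p,A^*q\rangle=-\langle q,A^*p\rangle\qquad(p,q\in E^{**}).$$

This identity makes $A^*$ weak\*-to-weak continuous. Conversely, that continuity extends (2.1) to the identity. By Gantmacher's theorem, $A^*$ is weak\*-to-weak continuous exactly when $A$ is weakly compact. ∎

**Lemma 2.5.** Let $C$ have (S), let $\Delta\subset C$ be convex, and let $q\in\widetilde\Delta$. For every bounded linear $T:E\to E^*$ and every $b\in E^*$,

$$\inf_{y\in\Delta}\langle y-q,Ty+b\rangle\le0.$$

*Proof.* Take an ultrafilter on $\Delta$ with limit $q$, and put $\alpha=\langle q,T^*q\rangle$. Define a skew operator $A$ by $\langle x',Ax\rangle=\langle x',Tx\rangle-\langle x,Tx'\rangle$. For $i<j$,

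$$\operatorname{Lim}\langle x_j,Tx_i\rangle=\alpha,\qquad \operatorname{Lim}\langle x_i,Tx_j\rangle=\alpha-\langle q,A^*q\rangle=\alpha .$$

For $y=(x_1+\dots+x_k)/k$, it follows that $\operatorname{Lim}\langle y,Ty\rangle=\alpha+O(1/k)$. Also $\operatorname{Lim}\langle q,Ty\rangle=\alpha$ and $\operatorname{Lim}\langle y-q,b\rangle=0$. Let $k\to\infty$. ∎

The next lemma passes from affine mappings to nonlinear mappings that are almost monotone.

**Lemma 2.6.** Let $C$ be a bounded closed convex set with (S) such that $C-C$ spans a dense subspace of $E$. Let $H:C\to E^*$ be Lipschitz, let $D\subset C$ be closed and convex, and let $\varepsilon\ge0$. Suppose that

$$\langle u,H(y+tu)-Hy\rangle\ge-\varepsilon t \tag{2.2}$$

whenever $u\in D-D$, $0<t\le1$ and $y,\ y+tu\in D$. Then

$$\inf_{y\in D}\langle y-p,Hy\rangle\le\varepsilon\quad\text{for every }p\in\widetilde D.$$

*Proof.* Suppose that, for some $p$, the infimum is $\theta>\varepsilon$. After a translation, $0\in D$. Put $d=\operatorname{diam}C$ and $M=\sup_C\|H\|$. Fix $\eta\in(0,1)$ such that

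$$c:=\theta-\varepsilon-\eta d(M+1)>0.$$

First, we reduce to a sequence. Put $e_0=0$. The image under $H$ of a polytope is norm compact, and $D$ is bounded. We can therefore choose $e_n\in D$ successively so that

$$|\langle e_n-p,Hy\rangle|\le 1/n\qquad\text{for all }y\in\operatorname{conv}\{e_0,\dots,e_{n-1}\}.$$

Let $\Delta\subset D$ be the closed convex hull of the $e_n$, and let $q\in\widetilde\Delta$ be a weak\* cluster point of $(e_n)$. Then $\langle q-p,Hy\rangle=0$ for $y\in\Delta$, so

$$\langle y-q,Hy\rangle\ge\theta\qquad(y\in\Delta). \tag{2.3}$$

Next, we smooth $H$. Let $s_1,s_2,\dots$ be independent random variables with a common smooth density $\rho$ compactly supported in $(0,1)$. Put

$$R=\sum_{n\ge1}2^{-n}s_ne_n\in\Delta,\qquad \widehat Hx=\mathbb E\,H\big((1-\eta)x+\eta R\big)\quad(x\in C).$$

This Bochner integral defines a Lipschitz mapping on $C$. For fixed $m$, and whenever $x$ and $x+\sum_{n=1}^m h_ne_n$ lie in $C$, we have

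$$\widehat H\Big(x+\sum_{n=1}^m h_ne_n\Big)-\widehat Hx=\sum_{n=1}^m h_n\Gamma_n(x)+O(|h|^2) \tag{2.4}$$

in the norm of $E^*$, uniformly in $x$, where

$$\Gamma_n(x)=-\frac{2^n(1-\eta)}{\eta}\int H\big((1-\eta)x+\eta R\big)\,\rho'(s_n)\,ds_n\prod_{i\ne n}\rho(s_i)\,ds_i .$$

To see this, extend $H$ by zero outside $C$. A change of variables turns the displacement of $x$ into a translation of the $n$-th density by $2^n(1-\eta)h_n/\eta$. Taylor's formula for the product of the first $m$ densities then gives (2.4). Each $\Gamma_n$ is norm continuous on $C$.

By (2.3), the function $\sigma(x)=\langle x-q,\widehat Hx\rangle$ satisfies $\sigma\ge\theta-\eta dM$ on $\Delta$. Choose $v\in\Delta$ by Lemma 2.2.

We now construct a bounded linear operator $T:E\to E^*$ with $Te_n=\Gamma_n(v)$ for all $n\geq1$. Let $B\subset C$ be a finite set containing $0$ and $v$, and let $V_B$ be its linear span. The polytope $\operatorname{conv}B$ has nonempty interior in $V_B$. By Rademacher's theorem, the mapping $x\mapsto(\widehat Hx)|_{V_B}$ is differentiable at an interior point $z_B$ with $\|z_B-v\|\le1/|B|$. Its derivative $T_B:V_B\to V_B^*$ has norm at most the Lipschitz constant of $H$. If $e_n\in B$, then (2.4) gives $T_Be_n=\Gamma_n(z_B)|_{V_B}$.

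Take an ultrafilter refining the order filter of the sets $B$, and put

$$\langle x',Tx\rangle=\lim_B\langle x',T_Bx\rangle\qquad(x,x'\in\operatorname{span}C).$$

By density, this defines the required operator.

For $y,y'\in\operatorname{conv}\{e_n:n\ge0\}$, formula (2.4) and the continuity of the $\Gamma_n$ give

$$\frac{\widehat H((1-t)v+ty)-\widehat H((1-t)v+ty')}{t}\longrightarrow T(y-y')\quad\text{in norm as }t\downarrow0 .$$

These quotients are Lipschitz in $(y,y')$, uniformly in $t$. The convergence therefore holds for all $y,y'\in\Delta$, and in particular for $y'=v$.

Finally, fix $y\in\Delta$. Since the convergence is in norm, we may differentiate $\sigma$ at $v$ in the direction $y-v$. The choice of $v$ gives

$$\langle y-v,\widehat Hv\rangle+\langle v-q,T(y-v)\rangle\ge-\eta d.$$

Averaging (2.2) and letting $t\downarrow0$ gives $\langle y-v,T(y-v)\rangle\ge-\varepsilon$. Add these two inequalities, and then add $\sigma(v)$ to both sides:

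$$\langle y-q,\widehat Hv+T(y-v)\rangle\ge\sigma(v)-\varepsilon-\eta d\ge c>0 .$$

As $y\in\Delta$ is arbitrary, this contradicts Lemma 2.5. ∎

The last lemma shows that a quasimonotone mapping without approximate solutions is almost monotone in the directions that it almost annihilates.

**Lemma 2.7.** Let $K$ be convex with $\operatorname{diam}K\le1$. Let $F:K\to E^*$ be quasimonotone and 1-Lipschitz. Suppose that $g_K>\delta$ on $K$, where $0<\delta<1$, and put $\lambda=3/\delta$.

(i) If $\|u\|\le1$, $t>0$ and $x,\ x+tu\in K$, then

$$\langle u,F(x+tu)-Fx\rangle\ge-\lambda t\big(|\langle u,Fx\rangle|+t\big).$$

(ii) If $x,y\in K$ and $\langle y-x,Fx\rangle\ge0$, then $\langle y-x,Fy\rangle\ge e^{-\lambda}\langle y-x,Fx\rangle$.

*Proof.* In the setting of (i), the function $\varphi(\tau)=\langle u,F(x+\tau u)\rangle$ is 1-Lipschitz on $[0,t]$. We claim that

$$\varphi'\ge-\lambda|\varphi|\quad\text{almost everywhere.} \tag{2.5}$$

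This is clear where $|\varphi|\ge\delta$, and $\varphi'=0$ almost everywhere on $\{\varphi=0\}$. Consider an interior point $\tau$ of differentiability with $0<|\varphi(\tau)|<\delta$. Reversing the direction of the segment changes the sign of $\varphi$ and preserves its derivative. We may thus assume that $\gamma:=\varphi(\tau)>0$.

Put $z=x+\tau u$. Since $g_K(z)>\delta$ and $K$ is convex, some $w\in K$ satisfies $\langle z-w,Fz\rangle=\delta$. Let $u_r=u+r(w-z)$ for $0\le r\le1$. For all sufficiently small $s>0$, independently of $r$, the point $z+su_r$ belongs to $K$.

If $r<\gamma/\delta$, then $\langle u_r,Fz\rangle>0$, so $\langle u_r,F(z+su_r)\rangle\ge0$. By continuity, the last inequality also holds at $r=\gamma/\delta$, where $\langle u_r,Fz\rangle=0$. For this value of $r$,

$$\langle u,F(z+su)-Fz\rangle\ge\langle u_r,F(z+su_r)-Fz\rangle-rs\|u_r\|-rs\ge-3rs.$$

Dividing by $s$ and letting $s\downarrow0$ proves (2.5). Integration gives (i).

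For (ii), take $u=y-x$ and $t=1$. If $\varphi(0)>0$, then $e^{\lambda\tau}\varphi(\tau)$ is nondecreasing as long as $\varphi>0$, and hence on all of $[0,1]$. The same argument on the reversed segment shows that $\varphi(1)<0$ implies $\varphi(0)<0$. This settles the case $\varphi(0)=0$. ∎

## 3. Main results

We work under the following conditions.

(A1) $C$ is a nonempty bounded closed convex subset of a real Banach space $E$, and $C-C$ spans a dense subspace of $E$.

(A2) $F:C\to E^*$ is Lipschitz continuous.

The spanning condition holds when $C$ has nonempty interior. In general it can be arranged by translating $C$ so that $0\in C$, replacing $E$ by the closed span of $C$, and restricting the functionals $Fx$. Property (S) then refers to skew operators on that span.

Projections onto $C$ need not exist in this generality, so the following scheme uses approximate linear minimization. Its purpose is to show what can be computed, and no efficiency is claimed for it.

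**Algorithm 3.1.** Choose $x_0\in C$, and let $W_1$ be the list with the single entry $x_0$. For $n\ge1$:

1. List all averages of $n$ entries of $W_n$, with repetitions allowed. Call this list $P_n$.
2. For each entry $z$ of $P_n$, choose $w_z\in C$ with $\langle w_z,Fz\rangle\le\inf_{y\in C}\langle y,Fz\rangle+1/n$.
3. Let $x_n$ be an entry $z$ of $P_n$ that minimizes $\langle z-w_z,Fz\rangle$.
4. Obtain $W_{n+1}$ by appending all the $w_z$ to $W_n$.

**Theorem 3.1.** Under (A1), the following statements are equivalent.

(a) $C$ has property (S).

(b) If $F$ satisfies (A2) and is quasimonotone on a nonempty convex set $K\subset C$, then $\inf_Kg_K=0$.

(c) If $F$ satisfies (A2) and is quasimonotone, then every sequence generated by Algorithm 3.1 satisfies $g_C(x_n)\to0$.

(d) If $F$ satisfies (A2) and is pseudomonotone, then $\inf_Cg_C=0$.

(e) If $F$ satisfies (A2) and is pseudomonotone, then there are $b\in E^*$ of arbitrarily small norm with $VI(C,F+b)\ne\emptyset$.

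(f) If $Fx=Ax+b$, with $A$ skew and $b\in E^*$, then $\inf_Cg_C=0$.

If $C$ has nonempty interior, these statements hold if and only if every skew operator from $E$ to $E^*$ is weakly compact.

*Proof.* The last assertion follows from the equivalence and Lemma 2.4. The main work is the implication (a) ⇒ (b), which we prove first.

Assume (a), and suppose that $\inf_Kg_K>0$. Quasimonotonicity and this lower bound pass to the closure of $K$, so we may assume that $K$ is closed. After a translation and a rescaling of the norm and of $F$, we have

$$0\in K,\qquad\operatorname{diam}C\le1,\qquad \sup_C\|F\|\le1,\qquad F\text{ is 1-Lipschitz}.$$

Choose $\delta\in(0,1)$ with $g_K>\delta$ on $K$. Lemma 2.7 applies with $\lambda=3/\delta>3$. Fix an integer $\ell\ge2$, and put $k=\ell^2$ and $\beta=1/\ell$. In Steps 1–3, the symbols $x_1,\dots,x_k$ are variables in $K$, and

$$X=\frac{x_1+\dots+x_k}{k}.$$

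**Step 1.** We show that every ultrafilter $\mathcal U$ on $K$, with weak\* limit $p$, satisfies

$$\operatorname{Lim}\langle X-p,FX\rangle\le\frac{14\lambda}{\ell}. \tag{3.1}$$

Put $\xi_k=FX$, and let $\xi_{j-1}\in E^*$ be the weak\* limit of $\xi_j$ in the variable $x_j$ along $\mathcal U$. Thus $\xi_j$ depends only on $x_1,\dots,x_j$. Changing one variable changes $FX$ by at most $1/k$ in norm, so $\|\xi_j-\xi_{j-1}\|\le1/k$. Define

$$a_j=\operatorname{Lim}\langle p,\xi_j\rangle\quad(0\le j\le k),\qquad b_j=\operatorname{Lim}\langle x_j,FX\rangle=\operatorname{Lim}\langle x_j,\xi_j\rangle\quad(1\le j\le k).$$

The $a_j$ need not be equal, because $p$ need not be weak\* continuous on $E^*$. Since $\operatorname{Lim}\langle x_j,\xi_{j-1}\rangle=a_{j-1}$, we have

$$|a_j-a_{j-1}|\le\frac1k,\qquad|b_j-a_{j-1}|\le\frac1k. \tag{3.2}$$

The left side of (3.1) equals $\frac1k\sum_{j=1}^kb_j-a_k$.

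Fix $0\le j\le k-\ell$, and fix $x_1,\dots,x_j$. For $y\in C$, put

$$X(y)=\frac1k\sum_{i\le j}x_i+\beta y+\frac1k\sum_{i>j+\ell}x_i .$$

This point lies in $C$, and it lies in $K$ if $y$ does. Let $Gy$ be the iterated weak\* limit of $F(X(y))$ in the variables $x_i$ with $i>j+\ell$. The mapping $G:C\to E^*$ is $\beta$-Lipschitz.

For $Y=(x_{j+1}+\dots+x_{j+\ell})/\ell$ we have $GY=\xi_{j+\ell}$. Hence $\xi_j$ is the iterated weak\* limit of $GY$, and

$$\|Gy-\xi_j\|\le\beta\qquad(y\in C).$$

The closed convex set

$$D=\{y\in K:\ |\langle y-p,\xi_j\rangle|\le\beta/2\}$$

belongs to $\mathcal U$, so $p\in\widetilde D$. For $u\in D-D$ and $y\in C$, we have $|\langle u,Gy\rangle|\le2\beta$.

Let $u\in D-D$, $0<t\le1$ and $y,\ y+tu\in D$. Apply Lemma 2.7(i) at $X(y)$ with step $\beta t$, and pass to the limit in the variables $x_i$ with $i>j+\ell$. This gives

$$\langle u,G(y+tu)-Gy\rangle\ge-\lambda\beta t\big(|\langle u,Gy\rangle|+\beta t\big)\ge-\frac{3\lambda}{k}\,t. \tag{3.3}$$

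Lemma 2.6, applied to $H=G-\xi_j$, now yields

$$\inf_{y\in D}\langle y-p,Gy-\xi_j\rangle\le\frac{3\lambda}{k}. \tag{3.4}$$

On the other hand, (3.3) gives $\langle y-Y,Gy-GY\rangle\ge-3\lambda/k$ whenever $y,x_{j+1},\dots,x_{j+\ell}\in D$. Write $\operatorname{Lim}'$ for the iterated limit in $x_{j+1},\dots,x_{j+\ell}$. Taking this limit and rearranging, we obtain

$$\langle p,\xi_j\rangle\le\operatorname{Lim}'\langle Y,GY\rangle+\langle y-p,Gy-\xi_j\rangle+\frac{3\lambda}k\qquad(y\in D).$$

Take the infimum over $y$ using (3.4), and then take the limits in $x_1,\dots,x_j$. With (3.2), this gives

$$a_j\le\frac1\ell\sum_{i=j+1}^{j+\ell}b_i+\frac{6\lambda}{k}\le\frac1\ell\sum_{i=j+1}^{j+\ell}a_i+\frac{6\lambda+2}{k}. \tag{3.5}$$

Put $\kappa=2(6\lambda+2)/(k\ell)$. We claim that

$$a_j\le a_k+\frac1\ell+\kappa(k-j)\qquad(0\le j\le k).$$

For $j>k-\ell$ this follows from (3.2). For the other indices it follows from (3.5) by downward induction, because the average of $i-j$ in that sum is $(\ell+1)/2$ and $\kappa(\ell+1)/2\ge(6\lambda+2)/k$.

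Thus $a_j-a_k\le(12\lambda+5)/\ell$ for every $j$. By (3.2),

$$\frac1k\sum_{j=1}^kb_j-a_k\le\frac{12\lambda+5}{\ell}+\frac1k\le\frac{14\lambda}\ell ,$$

which proves (3.1).

**Step 2.** For $x\in K$, define a continuous affine function on $\widetilde K$ by

$$h_x(q)=\langle x-q,Fx\rangle .$$

Our normalization gives

$$|h_x(q)-h_{x'}(q)|\le2\|x-x'\|. \tag{3.6}$$

We show that there is an ultrafilter $\mathcal U$ on $K$ for which

$$\operatorname{Lim}h_X(q)\le\frac{15\lambda}{\sqrt\ell}\qquad\text{for every }q\in\widetilde K. \tag{3.7}$$

For a nonempty finite set $B\subset K$, Lemma 2.1 gives a point $x\in VI(\operatorname{conv}B,F)$. By Lemma 2.7(ii), $h_z(x)\ge0$ for all $z\in B$. By compactness of $\widetilde K$, there is therefore $p_0\in\widetilde K$ with

$$h_z(p_0)\ge0\qquad(z\in K). \tag{3.8}$$

Let $\mathcal U$ be an ultrafilter on $K$ with limit $p_0$.

Given $q\in\widetilde K$, take an ultrafilter on $K\times K$ whose first marginal is $\mathcal U$ and whose second marginal converges to $q$. Put $t=\ell^{-1/2}$. The image of this ultrafilter under $(x,w)\mapsto(1-t)x+tw$ converges to $p=(1-t)p_0+tq$. Put

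$$Z=(1-t)X+\frac tk(w_1+\dots+w_k).$$

With limits taken in the pairs $(x_i,w_i)$, Step 1 gives $\operatorname{Lim}h_Z(p)\le14\lambda/\ell$. By (3.8), $h_Z(p)\ge t\,h_Z(q)$. Since $\|Z-X\|\le t$, inequality (3.6) gives

$$\operatorname{Lim}h_X(q)\le\frac{14\lambda}{\ell t}+2t\le\frac{15\lambda}{\sqrt\ell}.$$

The function $h_X(q)$ does not depend on the $w_i$, so this is (3.7).

**Step 3.** Inequality (3.7) treats one point $q$ at a time. We show that it nevertheless contradicts $g_K>\delta$.

Let $x=\sum_i\alpha_iy_i$ be a finite convex combination of points of $K$. Choose $w\in K$ with $\langle x-w,Fx\rangle>\delta$, and put $z=x+\frac\delta2(w-x)$. Lipschitz continuity gives $\langle x-z,Fz\rangle\ge\delta^2/4$. By Lemma 2.7(ii),

$$\frac{\delta^2}4\le\sum_i\alpha_i\langle y_i-z,Fz\rangle\le e^\lambda\sum_i\alpha_ih_{y_i}^+(z),$$

where $h^+=\max(h,0)$. Thus every convex combination of the functions $h_y^+$, $y\in K$, has maximum at least $\delta_1:=e^{-\lambda}\delta^2/4$.

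In the space of continuous functions on $\widetilde K$, separate these convex combinations from the open convex set $\{f:\max f<\delta_1\}$. The separating functional is positive, because the latter set is stable under subtraction of nonnegative functions. We obtain a Radon probability measure $\nu$ on $\widetilde K$ such that

$$\int h_x^+\,d\nu\ge\delta_1\qquad(x\in K). \tag{3.9}$$

Use the ultrafilter $\mathcal U$ of Step 2. Put $f_k=h_X\in L^2(\nu)$, and let $f_{j-1}$ be the weak limit of $f_j$ in $L^2(\nu)$ in the variable $x_j$. By (3.6), $\|f_j-f_{j-1}\|_2\le2/k$. The difference $f_j-f_{j-1}$ tends weakly to zero in $x_j$, while $f_{j-1}-f_0$ does not depend on $x_j$. Hence

$$\lim_{x_j,\mathcal U}\|f_j-f_0\|_2^2\le\|f_{j-1}-f_0\|_2^2+\frac4{k^2},$$

and consequently

$$\operatorname{Lim}\|h_X-f_0\|_2\le\frac2\ell. \tag{3.10}$$

Let $\Omega=\{f_0>0\}$. If $\nu(\Omega)>0$, let $q_\Omega\in\widetilde K$ be the barycenter of the normalized restriction of $\nu$ to $\Omega$. Each $h_X$ is continuous and affine, so (3.7) gives

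$$\int f_0^+\,d\nu=\operatorname{Lim}\int_\Omega h_X\,d\nu=\nu(\Omega)\operatorname{Lim}h_X(q_\Omega)\le\frac{15\lambda}{\sqrt\ell}.$$

This bound also holds if $\nu(\Omega)=0$. Together with (3.9) and (3.10), it gives

$$\delta_1\le\frac{15\lambda}{\sqrt\ell}+\frac2\ell .$$

Since $\delta_1>0$ and $\lambda$ do not depend on $\ell$, this is false for large $\ell$. We have proved (a) ⇒ (b).

**Step 4.** We prove the remaining implications.

(b) ⇒ (c). Let $K$ be the convex hull of all entries of the lists $W_n$. For $x\in K$, rounding the coefficients of a convex representation of $x$ gives entries $z_n$ of $P_n$ with $z_n\to x$. Every $w_z$ belongs to $K$, so the choice of $x_n$ gives

$$g_C(x_n)\le\langle x_n-w_{x_n},Fx_n\rangle+\frac1n\le g_K(z_n)+\frac1n .$$

The function $g_K$ is continuous. Hence $\limsup_n g_C(x_n)\le\inf_Kg_K=0$.

The implications (c) ⇒ (d) ⇒ (f) are immediate.

(d) ⇔ (e). Let $L$ be a Lipschitz constant of $F$. If $g_C(x)\le\varepsilon^2$, apply Lemma 2.3 with $f=Fx$, and put $b=f'-Fx'$. Then $x'\in VI(C,F+b)$ and $\|b\|\le(1+L)\varepsilon$. Conversely, $x\in VI(C,F+b)$ implies $g_C(x)\le\|b\|\operatorname{diam}C$.

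(f) ⇒ (a). This is the mechanism of Gossez's example. Suppose that $\langle p,A^*p\rangle\ne0$ for some $p\in\widetilde C$ and some skew $A$. Replacing $A$ by $-A$ if necessary, we may assume that this number is negative. Put $Fx=Ax+A^*p$. For every $x\in C$,

$$g_C(x)\ge\langle x-p,Fx\rangle=\langle x,A^*p\rangle-\langle p,Ax\rangle-\langle p,A^*p\rangle=-\langle p,A^*p\rangle>0 .$$

Thus (f) fails, and the proof is complete. ∎

The mappings in (f) are monotone. The theorem therefore remains true with "monotone" in place of "pseudomonotone" in (d).

**Corollary 3.1.** Suppose that $E$ is reflexive, has Pełczyński's property (V), or has type 2. Let $F:E\to E^*$ be Lipschitz on bounded sets and quasimonotone on a nonempty bounded convex set $K$. Then $\inf_Kg_K=0$.

If instead $E$ contains a complemented copy of $\ell^1$, then every bounded closed convex set with nonempty interior carries a continuous affine monotone problem that is not approximately solvable.

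*Proof.* In the first three cases, every bounded operator $E\to E^*$ is weakly compact. This is clear for reflexive spaces. Property (V) says that every unconditionally converging operator on $E$ is weakly compact. It implies that $E^*$ is weakly sequentially complete [19], so every operator into $E^*$ is unconditionally converging. If $E$ has type 2, then $E^*$ has cotype 2, and every operator $E\to E^*$ factors through a Hilbert space by Kwapień's theorem (see [20]). Now apply Theorem 3.1(b) to a closed ball containing $K$.

For the second assertion, use the skew operator

$$(Ax)_j=\sum_{i>j}x_i-\sum_{i<j}x_i$$

on $\ell^1$. A weak\* cluster point $p\in(\ell^1)^{**}$ of the unit vector basis satisfies $\langle p,A^*p\rangle=-1$, so $A$ is not weakly compact. If $P$ projects $E$ onto its copy of $\ell^1$, then $P^*AP$ is skew and not weakly compact. ∎

Property (V) holds for spaces of continuous functions on compact sets [19] and for all $C^*$-algebras [21]. Nonreflexive spaces of type 2 exist [22].

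**Corollary 3.2.** Let $\mathcal E$ be a class of Banach spaces that is closed under ultraproducts and on whose members all skew operators are weakly compact. For every $\varepsilon>0$ there is $N=N(\mathcal E,\varepsilon)$ with the following property. If $C$ is the unit ball of a space in $\mathcal E$, and $F$ is quasimonotone and 1-Lipschitz on $C$ with $\|F\|\le1$, then every run of Algorithm 3.1 satisfies $\min_{n\le N}g_C(x_n)\le\varepsilon$.

*Proof.* Otherwise, for each $N$ there are a space $E_N\in\mathcal E$, a mapping $F_N$ and a run whose first $N$ gaps exceed $\varepsilon$. Take the ultraproduct along a free ultrafilter on $\mathbb N$. The mappings $F_N$ induce a 1-Lipschitz mapping $F$ from its unit ball to its dual. This mapping is quasimonotone, since a strict inequality in the limit holds for almost all $N$. Its gap at a point is the limit of the gaps at the coordinates of that point.

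The lengths of $W_n$ and $P_n$ depend only on $n$. The runs therefore induce, entry by entry, a run for $F$. All its gaps are at least $\varepsilon$, contrary to Theorem 3.1(c). ∎

Corollary 3.2 applies to the class of $C^*$-algebras, regarded as real spaces, and to the spaces whose type 2 constant is at most a given number. In these classes the number of evaluations is bounded independently of the space and of its dimension.

**Remark 3.1.** Condition (A2) cannot be weakened to boundedness and local Lipschitz continuity. On the unit ball $C$ of $c_0$, which has (S), put

$$\mu_n(x)=2^{-n}\big(\tfrac12-x_n\big)^+,\qquad Fx=-\frac{(\mu_n(x))_{n\ge1}}{\sum_n\mu_n(x)}\in\ell^1 .$$

The denominator is positive and Lipschitz, so $F$ is locally Lipschitz, and $\|Fx\|=1$. At each point, $F$ is a positive multiple of the gradient of the convex function $\sum_n2^{-n}\big((\tfrac12-x_n)^+\big)^2$. Hence $F$ is pseudomonotone. However,

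$$g_C(x)=\langle x,Fx\rangle+\|Fx\|\ge\tfrac12\qquad\text{for every }x\in C.$$

## 4. Conclusions

On a bounded closed convex set with nonempty interior, all Lipschitz pseudomonotone variational inequalities are approximately solvable exactly when all skew operators from the space to its dual are weakly compact. The same criterion governs the monotone and quasimonotone classes, and exact solvability after arbitrarily small constant perturbations. When it fails, an affine monotone problem already has no approximate solutions.

The conclusion concerns the gap. Unlike [1], we do not treat a fixed point constraint or assert norm convergence of the iterates. Norm convergence to a solution is impossible in this generality, since a solution need not exist. The bound in Corollary 3.2 comes from a compactness argument and is not explicit.

## REFERENCES

1. Do Duy Thanh, Dang Minh An, Pham Thi Gam (2025), A new hybrid gradient projection method for the pseudomonotone variational inequality and fixed point problem in Banach space.
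2. Nakajo, K. (2015), Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces, *Appl. Math. Comput.* 271, 251–258.
3. Browder, F.E. (1965), Nonlinear monotone operators and convex sets in Banach spaces, *Bull. Amer. Math. Soc.* 71, 780–785.
4. Hartman, P., Stampacchia, G. (1966), On some non-linear elliptic differential-functional equations, *Acta Math.* 115, 271–310.
5. Yao, J.C. (1994), Variational inequalities with generalized monotone operators, *Math. Oper. Res.* 19, 691–705.
6. Aussel, D., Hadjisavvas, N. (2004), On quasimonotone variational inequalities, *J. Optim. Theory Appl.* 121, 445–450.
7. James, R.C. (1964), Weakly compact sets, *Trans. Amer. Math. Soc.* 113, 129–140.
8. Gossez, J.-P. (1972), On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proc. Amer. Math. Soc.* 35, 88–92.
9. Bauschke, H.H., Borwein, J.M. (1999), Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators, *Pacific J. Math.* 189, 1–20.
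10. Bueno, O., Svaiter, B.F. (2013), A non-type (D) operator in $c_0$, *Math. Program.* 139, 81–88.
11. Yang, W. (2026), Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487.
12. Marcotte, P., Dussault, J.-P. (1987), A note on a globally convergent Newton method for solving monotone variational inequalities, *Oper. Res. Lett.* 6, 35–42.
13. Fabian, M., Whitfield, J.H.M., Zizler, V. (1983), Norms with locally Lipschitzian derivatives, *Israel J. Math.* 44, 262–276.
14. Lindenstrauss, J. (1964), On nonlinear projections in Banach spaces, *Michigan Math. J.* 11, 263–287.
15. Karamardian, S., Schaible, S., Crouzeix, J.-P. (1993), Characterizations of generalized monotone maps, *J. Optim. Theory Appl.* 76, 399–413.
16. Kalton, N.J., Randrianarivony, N.L. (2008), The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$, *Math. Ann.* 341, 223–237.
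17. Ekeland, I. (1974), On the variational principle, *J. Math. Anal. Appl.* 47, 324–353.
18. Brøndsted, A., Rockafellar, R.T. (1965), On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16, 605–611.
19. Pełczyński, A. (1962), Banach spaces on which every unconditionally converging operator is weakly compact, *Bull. Acad. Polon. Sci.* 10, 641–648.
20. Pisier, G. (1986), *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series 60, Amer. Math. Soc.
21. Pfitzner, H. (1994), Weak compactness in the dual of a $C^*$-algebra is determined commutatively, *Math. Ann.* 298, 349–371.
22. James, R.C. (1978), Nonreflexive spaces of type 2, *Israel J. Math.* 30, 1–13.
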